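# Competition Settles, Cooperation Synchronizes: A class of mean field impulse control problems in real time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuum of undiscounted stochastic Faustmann harvesting problems in which the timber price is a decreasing function of the mean stock at the time of sale. Earlier work replaces this mean by its stationary value. For affine mean-reverting drift, we show that the replacement is justified under competition but can fail under cooperation.

In the game, at every noise level, equilibria exist and each of them approaches the set of stationary threshold equilibria, although this set can have arbitrarily many elements. In the control problem, suppose that the price function is convex, the fixed cost is not prohibitive and the noise level $\varepsilon$ is small. Then cutting all stands at common, equally spaced dates is optimal up to $O(e^{-c/\varepsilon^2})$, whereas every strategy with a convergent mean stock loses a fixed amount. For nonlinear, strictly decreasing drifts we prove an approximate form of this contrast for small noise.

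## 1. Introduction

Mean field games describe competition among many small agents, and mean field type control describes their cooperation. For singular and impulse controls, explicit solutions of both problems are mostly obtained by letting the agents interact through a stationary or long-run average of the population, see [4, 5, 7, 10].

Christensen, Neumann and Sohr [7] introduced such a model for forest management. Each stand grows as a diffusion and can be cut back to a given level at a fixed cost. In their Section 7, the price depends on the mean volume of standing wood. Assuming that the population is in its invariant distribution, they solve both problems by threshold strategies and find that the game can have several equilibria. Helmes, Stockbridge and Zhu [10] treat general strategies when the price depends on the long-run supply rate. In neither model can the price react to the timing of the cuts.

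We remove the stationarity assumption and let the price at time $t$ depend on the mean stock at time $t$. Does a competitive market then find a stationary equilibrium? Would cooperating owners want the market to be stationary? For the drift $\kappa(\theta-x)$ and a Lipschitz volatility vanishing only at zero, the answers are as follows.

* **Competition.** Equilibria exist, and all of them approach the set of stationary equilibria (Theorem 4.1). Neither the noise nor the interaction has to be small. An explicit potential restricts the possible transitions between stationary states (Theorem 6.1).
* **Cooperation.** For a convex price function, a non-prohibitive fixed cost and small noise, an explicit calendar rule is optimal up to an exponentially small error. It beats every stationary strategy by a fixed margin, and any strategy that does as well must synchronize the cuts (Theorem 5.1).

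For nonlinear drifts with derivative bounded between two negative constants, and a sufficiently low fixed cost, competitive fluctuations vanish with the noise. For convex price functions, cooperative fluctuations persist (Theorem 7.2). Drifts that first increase, such as the logistic drift of [7], are not covered. We also do not prove that an exact cooperative optimizer is periodic.

Convergence to stationarity in mean field games is known under Lasry–Lions monotonicity [6], under mild violations of it [9], and for a fishing model under a condition that also gives uniqueness [15]. Höfer [12] proves it without monotonicity for discounted potential games with drift control on the torus. In general, non-monotone games can oscillate [8]. Our argument uses neither monotonicity nor discounting. An owner copies the population with a suitable random delay, and this deviation turns fluctuations of the mean stock into profit. It is a finite version of the time translation that underlies conservation of the Hamiltonian. Theorem 6.1 is in the spirit of the selection result of Hofbauer and Sorger [11].

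On the cooperative side, nonstationary optimizers occur in other mean field control problems [13, 16]. Sheshinski and Weiss [18] found that a deterministic multiproduct monopolist may synchronize costly adjustments. In contrast, a forest planner with strictly concave utility of the harvest approaches a stationary forest [17]. The main difficulty here is to show that reacting to the noise of individual stands is worth almost nothing. We do so by comparing each cutting time with those of an independent stand.

Sections 2 and 3 contain the model and preliminaries. Sections 4 and 5 treat the game and the control problem, and Section 6 compares the solutions. Section 7 deals with nonlinear growth, and Section 8 gives an example with large noise. Existence is proved in Appendix A.

## 2. Model and Standing Assumptions

**2.1. The Model.** Between cuts, the volume of a stand follows
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,$$
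with initial law $\rho_{0-}$. A cut costs $K>0$ and resets the volume to $y_0>0$.

A *strategy* $R$ is a sequence of stopping times $\tau_1\le\tau_2\le\dots$ on some filtered probability space carrying $X_{0-}$ and the Brownian motion $W$. Thus randomization is allowed. We require that the volume $V_n$ removed by the $n$-th cut is nonnegative, and that the expected number of cuts in bounded intervals is finite. The strategy that cuts as soon as $X\ge y$ is denoted by $R(y)$. We write
$$\rho_t=\operatorname{Law}(X_t),\quad z(t)=\mathbb EX_t,\quad H(t)=\mathbb E\sum_{\tau_n\le t}V_n,\quad N(t)=\mathbb E\,\#\{n:\tau_n\le t\},$$
adding the strategy as a superscript when needed.

If the population uses $Q$, with mean stock $z=z^Q$, the price is
$$p^Q(t)=\int_0^1\varphi\big(uz(t-)+(1-u)z(t)\big)\,du .$$
This equals $\varphi(z(t))$ unless a positive fraction of the owners sell at time $t$. In that case they receive the average price along the sale. For a price path $p$, the reward and the regret up to time $T$ are
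$$J_T(R,p)=\int_{[0,T]}p\,dH^R-KN^R(T),\qquad \operatorname{Reg}_T(R,p)=\sup_{R'}J_T(R',p)-J_T(R,p).$$
We abbreviate $J_T(R,Q)=J_T(R,p^Q)$ and $\operatorname{Reg}_T(Q)=\operatorname{Reg}_T(Q,p^Q)$.

For the game we use the catching-up criterion. A strategy $Q$ is an *equilibrium* if
$$\limsup_{T\to\infty}\big(J_T(R,Q)-J_T(Q,Q)\big)\le0\quad\text{for all }R.$$
For the control problem, $\underline J(Q)$ and $\overline J(Q)$ denote the lower and upper limits of $J_T(Q,Q)/T$. We measure persistent fluctuations by
$$\operatorname{Fl}(Q)=\limsup_{T\to\infty}\frac1T\int_0^T\!\!\int_0^1|z(t+u)-z(t)|\,du\,dt .$$
This quantity vanishes if $z(t)$ converges.

**2.2. Assumptions.** The following is in force except in Section 7.

**Assumption 2.1.**

1. $\mu(x)=\kappa(\theta-x)$ with $\kappa>0$ and $\theta>y_0$.
2. $\sigma$ is Lipschitz on $[0,\infty)$, with $\sigma(0)=0$ and $\sigma>0$ elsewhere. We denote its Lipschitz constant by $\varepsilon$.
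3. $\varphi:[0,\infty)\to(0,\infty)$ is continuously differentiable with $\varphi'<0$.
4. $\rho_{0-}$ is a law on $[0,\infty)$ with finite second moment.

We write $\Phi$ for a primitive of $\varphi$ and $\mathcal W$ for the 1-Wasserstein distance. Positive constants $c,C$ may change from line to line. They never depend on the strategies or on $T$.

## 3. Preliminaries

**3.1. Basic estimates.** This subsection only uses that $\mu$ is Lipschitz, $\mu(0)>0$ and $\mu'\le-\kappa$.

Every controlled process lies below the uncontrolled one. Hence $z(t)\le\bar z:=\max\{z(0-),\mu(0)/\kappa\}$, and prices lie in $[p_-,p_+]:=[\varphi(\bar z),\varphi(0)]$. Fix $q\in(1,2]$ with $(q-1)\varepsilon^2<\kappa$. Itô's formula gives $\sup_t\mathbb EX_t^q\le C$. Taking expectations in the dynamics yields
$$dz=\mathbb E\mu(X_t)\,dt-dH. \tag{3.1}$$
In particular, $z(t)-\mu(0)t$ is nonincreasing and $H([a,b])\le C(1+b-a)$. The definition of $p^Q$ gives $p^Q\,dz=d\Phi(z)$, so
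$$J_T(Q,Q)=\int_0^T\varphi(z(t))\,\mathbb E\mu(X_t)\,dt-KN(T)+\Phi(z(0-))-\Phi(z(T)). \tag{3.2}$$

**Lemma 3.1.** *Let $X$ be a controlled process that is, in addition, displaced at finitely many stopping times. Let $D$ be the expected total size of the displacements. Then there is a strategy that earns at least the reward of $X$ minus $p_+D$, for every horizon and every price path with values in $[0,p_+]$.*

*Proof.* Drive a stand $X'$ by the same Brownian motion, and cut it together with $X$ whenever $X'\ge y_0$. Between interventions the paths do not cross, so $|X-X'|$ has nonpositive drift. A cut splits $x$ into $x\wedge y_0$ and $(x-y_0)^+$, both nondecreasing in $x$. It therefore reduces $|X-X'|$ by exactly $|V_n-V_n'|$. Thus $\mathbb E\sum_n|V_n-V_n'|\le D$, and $X'$ is cut no more often than $X$. ∎

Using an optimal coupling, one can therefore switch from $R$ to $R'$ at time $t$ at a cost of at most $p_+\mathcal W(\rho^R_t,\rho_t^{R'})\le2p_+\bar z$.

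The next lemma is a version of the compactness of randomized stopping times [2]. It is proved in Appendix A.

**Lemma 3.2.** *Let $R^k$ be strategies whose initial laws have bounded $q$-th moments, with $\sup_kN^k(T)<\infty$ for all $T$. Along a subsequence, the initial laws converge in $\mathcal W$, and there is a strategy $R$ started from the limit such that*
$$\mathcal W(\rho^k_T,\rho_T)\to0,\qquad H^k(T)\to H(T),\qquad N(T)\le\liminf_kN^k(T)$$
*whenever $T$ is not an atom of $N$.*

**3.2. Constant prices.** The following formulas are essentially those of [7]. Let $s(x)=\exp(-\int_{y_0}^x2\mu/\sigma^2)$ and $m=2/(\sigma^2s)$. Since $\sigma(x)\le\varepsilon x$, we have $s(0+)=s(\infty)=\infty$, and hence $1/s(x)=\int_0^x\mu m$.

Define $\xi$ by $\xi(y_0)=0$ and $\xi'(x)=s(x)\int_0^xm$. Then $\mathcal A\xi=1$ for the generator $\mathcal A$, and $\xi(y)$ is the mean passage time from $y_0$ to $y>y_0$. Moreover $\xi'(\infty)=\infty$ and
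$$\tfrac12\sigma^2(x)\xi''(x)=1-\mu(x)\xi'(x)=s(x)\int_0^x(\mu(u)-\mu(x))m(u)\,du>0. \tag{3.3}$$
It follows that
$$P(y)=\frac K{y-y_0-\xi(y)/\xi'(y)}$$
is a decreasing bijection from $(y_0,\infty)$ to $(0,\infty)$. Denote its inverse by $\hat y$.

For a constant price $p$, put $y=\hat y(p)$ and $\lambda=p/\xi'(y)$. Let $w=\lambda\xi$ on $[0,y]$ and $w(x)=p(x-y_0)-K$ for $x\ge y$. This function is $C^1$ with $0\le w'\le p$. By (3.3), $\mathcal Aw<\lambda$ above $y$, and $w(x)>p(x-y_0)-K$ below $y$. Define the *loss* of a strategy on $(a,b]$ by
$$\ell_p(a,b)=\lambda(b-a)+\rho_a(w)-\rho_b(w)-pH((a,b])+KN((a,b]).$$
Itô's formula gives
$$\ell_p(a,b)=\mathbb E\int_a^b(\lambda-\mathcal Aw)(X_t)\,dt+\mathbb E\sum_{a<\tau_n\le b}\big(w(y_0+V_n)-pV_n+K\big)\ge0. \tag{3.4}$$
The loss vanishes exactly when no time is spent above $y$ and no cut is made below $y$. A regular diffusion started at $y$ exceeds $y$ immediately, so this means that $R(y)$ is used.

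Passage times have no atoms [3]. By the limit theorem for regenerative processes with nonlattice cycles of finite mean [1, Theorem VI.1.2], the law under $R(y)$ converges to an invariant law $\pi_y$ on $[0,y]$. The convergence is uniform in the initial law, because the first cut comes no later than for a stand started at $0$. The density of $\pi_y$ is $m(x)\int_{x\vee y_0}^ys\,/\xi(y)$, so $\pi_y$ is continuous in $y$. By (3.1), its mean $\zeta(y)$ satisfies
$$\mu(\zeta(y))=(y-y_0)/\xi(y),$$
and thus $\zeta'>0$.

The thresholds of the *stationary equilibria* form the set
$$\mathcal E=\{y>y_0:P(y)=\varphi(\zeta(y))\}.$$
It is nonempty by the intermediate value theorem. Both sides of the equation decrease in $y$, so a suitable $\varphi$ puts any prescribed finite set into $\mathcal E$.

**Lemma 3.3.** *For $\delta>0$ there are $L_\delta,c_\delta>0$ such that, for all constants $p\in[p_-,p_+]$, all strategies and all $t\ge L_\delta$,*
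$$\ell_p(t-L_\delta,t+1)<c_\delta\quad\text{implies}\quad\mathcal W(\rho_t,\pi_{\hat y(p)})<\delta .$$

*Proof.* Otherwise there are $p_k\to p$, strategies $R^k$ and times $t_k\ge k$ with $\ell_{p_k}(t_k-k,t_k+1)\to0$ and $\mathcal W(\rho^k_{t_k},\pi_{\hat y(p_k)})\ge\delta$. Choose $L$ such that $R(\hat y(p))$ brings every initial law within $\delta/2$ of $\pi_{\hat y(p)}$ at time $L$.

Restrict $R^k$ to $(t_k-L,t_k+1]$ and move the left endpoint to $0$. The expected numbers of cuts are bounded, by the definition of $\ell$, so Lemma 3.2 applies. Since $\lambda$ and $w$ depend continuously on $p$, the limit has zero loss on $[0,T]$ for some $T>L$. It therefore follows $R(\hat y(p))$, and $L$ is not an atom of its $N$. Convergence of the laws at time $L$ gives a contradiction. ∎

## 4. The Mean Field Game

**Theorem 4.1.** *Let Assumption 2.1 hold, and put $\Delta(t)=\inf_{y\in\mathcal E}\mathcal W(\rho^Q_t,\pi_y)$.*

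*(a) For every $\delta>0$ there is $C_\delta$ such that, for all $Q$ and $T$, the set $\{t\le T:\Delta(t)\ge\delta\}$ can be covered by $C_\delta(1+\operatorname{Reg}_T(Q))$ intervals of unit length.*

*(b) Every equilibrium satisfies $\Delta(t)\to0$ and $\operatorname{Fl}(Q)=0$. If $\mathcal E$ is finite, then $\rho_t^Q\to\pi_y$ for some $y\in\mathcal E$.*

*(c) There is an equilibrium with continuous price.*

Part (a) also applies to other notions of equilibrium. A finite-horizon equilibrium has zero regret, so its time away from the stationary equilibria is bounded uniformly in the horizon. If the regret is $o(T)$, the exceptional times have density zero.

The central estimate is the following.

**Proposition 4.2.** *For every $L$ there is $C_L$ such that, for all $Q$ and $0<h\le L\wedge T$,*
$$\int_h^T\big(z(t)-z(t-h)\big)^2dt\le C_L\big(1+\operatorname{Reg}_T(Q)\big).$$

*Proof.* Let $U$ be an independent random variable with density $\kappa e^{-\kappa u}/(1-e^{-\kappa h})$ on $[0,h]$. Leave the stand uncut until time $U$. Then displace it to the initial value of a copy of $Q$, and run this copy. The expected displacement is at most $2\bar z$, and the expected number of cuts up to $T$ is at most $N(T)$.

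The harvest measure of the delayed process is the convolution of $dH$ with the law of $U$. Since $\mu$ is affine, (3.1) reads $d(e^{\kappa t}\mu(z))=\kappa e^{\kappa t}dH$. For $t\ge h$ the convolution therefore has the density
$$\frac{\mu(z(t))-e^{-\kappa h}\mu(z(t-h))}{1-e^{-\kappa h}}=\mu(z(t))+\frac{\kappa}{e^{\kappa h}-1}\big(z(t-h)-z(t)\big). \tag{4.1}$$
By (3.2), the first term on the right earns the revenue of $Q$, up to $C(1+h)$. Lemma 3.1 now gives
$$\frac\kappa{e^{\kappa h}-1}\int_h^T\varphi(z(t))\big(z(t-h)-z(t)\big)dt\le\operatorname{Reg}_T(Q)+C(1+h).$$
Since $\varphi'<0$,
$$\varphi(x)(x'-x)\ge\Phi(x')-\Phi(x)+c(x'-x)^2\qquad\text{on }[0,\bar z]^2. \tag{4.2}$$
The terms involving $\Phi$ integrate to $O(h)$, and the claim follows. ∎

Next we show that a nearly optimal owner tracks a slowly varying price.

**Proposition 4.3.** *For $\delta>0$ there are $L,\eta>0$ with the following property. Let $p$ be a Borel price path with values in $[p_-,p_+]$, and let $R$ be a strategy. Consider the times $t\in[L,T-L]$ with*
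$$\sup_{|u-t|\le L}|p(u)-p(t)|\le\eta\qquad\text{and}\qquad\mathcal W(\rho_t^R,\pi_{\hat y(p(t))})\ge\delta .$$
*Any family of such times with mutual distances above $2L$ has at most $\operatorname{Reg}_T(R,p)/\eta$ members.*

*Proof.* Fix such a $t$, and write $\bar p=p(t)$, $\pi=\pi_{\hat y(\bar p)}$ and $a=t-L_\delta$. For $b\in[t+1,t+L]$, use $R(\hat y(\bar p))$ from $a$ to $b$, reaching a law $\tilde\rho_b$, and then switch back to $R$. By (3.4) and Lemma 3.1, this gains at least
$$\ell_{\bar p}(a,b)-2p_+\mathcal W(\tilde\rho_b,\rho_b^R)-C\eta(1+L), \tag{4.3}$$
where $\ell$ is the loss of $R$. Lemma 3.3 gives $\ell_{\bar p}(a,b)\ge c_\delta$.

Put $\delta'=c_\delta/(8p_+)$, and choose an integer $n$ with $nc_{\delta'}\ge4p_+\bar z+c_\delta$. Let $b_j=t+j(L_{\delta'}+1)$ for $1\le j\le n$. There are two cases.

* If $\mathcal W(\rho^R_{b_j},\pi)<\delta'$ for some $j$, take $b=b_j$. Lemma 3.3 also gives $\mathcal W(\tilde\rho_b,\pi)<\delta'$.
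* Otherwise take $b=b_n+1$. Lemma 3.3, applied on $n$ disjoint intervals, gives $\ell_{\bar p}(a,b)\ge nc_{\delta'}$.

In both cases the first two terms of (4.3) sum to at least $c_\delta/2$. Take $L=L_\delta+n(L_{\delta'}+1)+1$, and then $\eta$ so small that (4.3) is at least $\eta$. By Lemma 3.1, the gains from disjoint intervals add up. ∎

*Proof of Theorem 4.1(a) and (b).* Suppose that $z(u)-z(v)>\eta$ for some $u,v\in[t-L,t+L]$, where $t\ge L+1$. Since $z(t)-\mu(0)t$ is nonincreasing, $z\ge z(u)-\eta/3$ just before $u$ and $z\le z(v)+\eta/3$ just after $v$, on intervals whose length depends only on $\eta$. Hence
$$\iint_{[t-L-1,t+L+1]^2}(z(u')-z(v'))^2\,du'dv'\ge c_\eta .$$
Sum this over disjoint windows, and integrate Proposition 4.2 over $h$. For all $L$ and $\eta$, we find that the times $t\le T$ at which $z$ oscillates by more than $\eta$ on $[t-L,t+L]$ are covered by $C_{L,\eta}(1+\operatorname{Reg}_T(Q))$ unit intervals.

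Together with Proposition 4.3, this shows that for every $R$ and $\delta'>0$,
$$\mathcal W\big(\rho_t^R,\pi_{\hat y(\varphi(z^Q(t)))}\big)<\delta' \tag{4.4}$$
for all $t\le T$ outside $C_{\delta'}(1+\operatorname{Reg}_T(Q)+\operatorname{Reg}_T(R,p^Q))$ unit intervals.

For $R=Q$, (4.4) implies $|z(t)-\zeta(\hat y(\varphi(z(t))))|<\delta'$. The continuous function $x\mapsto x-\zeta(\hat y(\varphi(x)))$ vanishes only if $\hat y(\varphi(x))\in\mathcal E$. By compactness of $[0,\bar z]$, a sufficiently small $\delta'$ gives $\Delta(t)<\delta$. This proves (a).

An equilibrium has $\operatorname{Reg}_T(Q)\le2p_+\bar z$ for all $T$. Otherwise one could use a better strategy up to $T$, switch to $Q$, and keep a fixed lead forever. The exceptional sets above are therefore bounded. So $\Delta(t)\to0$, and the oscillation of $z$ on $[t-1,t+1]$ tends to zero. If $\mathcal E$ is finite, $z$ must eventually stay near a single point of $\zeta(\mathcal E)$. As $\zeta$ is injective, (b) follows. ∎

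Part (c) is proved in Appendix A.

## 5. The Mean Field Control Problem

In this section constants do not depend on $\sigma$. Let $f$ be the noise-free growth curve, given by $f'=\mu(f)$ and $f(0)=y_0$. Put
$$G(a)=\Phi(f(a))-\Phi(y_0),\qquad v^*=\sup_{a>0}\frac{G(a)-K}a .$$
Assume that $K<\Phi(\theta)-\Phi(y_0)$. Since $G$ is bounded and $G''<0$, we have $v^*>0$, and the supremum is attained at a unique $a^*$. The *calendar rule* $Q^*$ cuts every stand of volume at least $y_0$ at the dates $a^*,2a^*,\dots$

**Theorem 5.1.** *Let Assumption 2.1 hold, let $\varphi$ be convex, and let $K<\Phi(\theta)-\Phi(y_0)$. Then $\underline J(Q^*)\ge v^*$ at every noise level. There are $c,C>0$ such that the following holds for $\varepsilon\le c$ and every strategy $Q$.*

*(a) $\overline J(Q)\le v^*+Ce^{-c/\varepsilon^2}$.*

*(b) If $\operatorname{Fl}(Q)\le c$, then $\overline J(Q)\le v^*-c$.*

*(c) If $\underline J(Q)\ge v^*$ and $(\tau_k')$ is an independent copy of $(\tau_n)$, then, with $\tau_0=0$,*
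$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{\tau_n\le T}\Big[(\tau_n-\tau_{n-1}-a^*)^2\wedge1+\inf_k|\tau_n-\tau'_k|\wedge1\Big]\le Ce^{-c/\varepsilon^2}.$$

Fix $Q$ and $T$. Let $\nu-1$ be the number of cuts up to $T$, and redefine $\tau_\nu=T$. The rotation lengths $A_n=\tau_n-\tau_{n-1}$, $1\le n\le\nu$, sum to $T$. All sums below run over $n\le\nu$.

Let $Y_t=f(t-\tau_{n-1})$ on $[\tau_{n-1},\tau_n)$ be the volume predicted from the age of the stand, and let $Z=X-Y$. Cuts reset $Z$ to zero. For $\varepsilon^2\le\kappa/2$, the drift of $Z^2$ between cuts is at most
$$\varepsilon^2(\theta+|Z|)^2-2\kappa Z^2\le2\varepsilon^2\theta^2-\kappa Z^2. \tag{5.1}$$
Consequently
$$\mathbb E|Z_t|\le C\varepsilon+Ce^{-\kappa t/2}. \tag{5.2}$$

The function $d(a)=v^*a-G(a)+K$ satisfies $d(a)\ge c\,((a-a^*)^2\wedge1)$. Outside $I=[3a^*/4,2a^*]$ it satisfies $d(a)\ge c(1+a)$. We measure the distance of $Q$ from a calendar rule by
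$$\Lambda=\mathbb E\sum_nd(A_n)+\int_0^T\operatorname{Var}Y_t\,dt .$$
Note that $\mathbb E\nu\le C(T+\Lambda)$.

Take an independent copy of the stand, marked by primes. Let $\hat\tau_n$ be its first cut at or after $\tau_{n-1}+a^*/2$, or $T$ if there is none up to $T$. Put $\delta_n=|\tau_n-\hat\tau_n|\wedge1$.

**Lemma 5.2.** $\mathbb E\sum_n\delta_n\le C\Lambda$.

*Proof.* If $A_n\notin I$, then $\delta_n\le Cd(A_n)$. So let $A_n\in I$.

If $\hat\tau_n\le\tau_n$, consider the interval $[\hat\tau_n,\tau_n)$. There the stand has age at most $2a^*$ and is older than its copy by at least $a^*/2$.

If $\hat\tau_n>\tau_n$, consider $[\tau_n,\hat\tau_n\wedge(\tau_n+a^*/2))$. There the stand has age at most $a^*/2$ and is younger than its copy by at least $a^*/4$.

In both cases $|Y-Y'|\ge c$ on an interval of length at least $c\delta_n$. The intervals of each kind are disjoint. Hence
$$\sum_n\delta_n\le C\sum_nd(A_n)+C\int_0^T(Y_t-Y_t')^2dt .$$
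Now use $\mathbb E(Y_t-Y'_t)^2=2\operatorname{Var}Y_t$. ∎

The lemma says that a mismatch in timing is penalized to first order. The gain from reacting to the noise will turn out to be the mismatch multiplied by the size of the noise.

**Proposition 5.3.** *Under the assumptions of Theorem 5.1 and for small $\varepsilon$,*
$$J_T(Q,Q)\le\big(v^*+Ce^{-c/\varepsilon^2}\big)T+C-c\Lambda .$$

*Proof. Step 1: isolating the noise.* Put $r=\varphi\mu$. On $[0,\theta]$ we have $r'=\varphi'\mu-\kappa\varphi$. The first term is nondecreasing, and the second has a positive derivative. So $r$ is strongly convex there, and
$$r(\mathbb EY_t)\le\mathbb Er(Y_t)-c\operatorname{Var}Y_t .$$
Furthermore,
$$\int_0^Tr(Y_t)\,dt-K\nu=\sum_n(G(A_n)-K)=v^*T-\sum_nd(A_n). \tag{5.3}$$

Write $r(z(t))-r(\mathbb EY_t)=-\beta(t)\,\mathbb EZ_t$ with $|\beta|\le C$. Let $\chi(t)=\int_t^Te^{-\kappa(u-t)}\beta(u)\,du$. This deterministic function is bounded and Lipschitz, uniformly in $Q$ and $T$, and $\chi(T)=0$.

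Let $Z_n$ be the value of $Z$ at the end of the $n$-th rotation, before the cut. For $t<T$,
$$\mathbb EZ_t=e^{-\kappa t}(z(0-)-y_0)-\mathbb E\sum_{\tau_n\le t}e^{-\kappa(t-\tau_n)}Z_n .$$
Inserting these facts into (3.2) gives
$$J_T(Q,Q)\le v^*T+C-c\Lambda+\mathbb E\sum_n\chi(\tau_n)Z_n. \tag{5.4}$$
By (5.1), the term $n=1$ is at most $C(1+\mathbb EZ_1^2)\le C+C\varepsilon^2\mathbb EA_1\le C+C\varepsilon^2\Lambda$.

*Step 2: a martingale correction.* For $2\le n\le\nu$, let
$$M_n=\int_{\tau_{n-1}}^{\tau_n\wedge(\tau_{n-1}+2a^*)}e^{\kappa(t-\tau_{n-1})}\sigma(X_t)\,dW_t .$$
Let $\mathcal G_n$ be generated by the past at $\tau_{n-1}$ and the entire copy. Then $\mathbb E[M_n|\mathcal G_n]=0$ and $\mathbb E[M_n^4|\mathcal G_n]\le C$.

Fix $\eta\in(0,1)$. Until the running integral leaves $(-\eta,\eta)$, we have $X\le\theta+1$, so its quadratic variation is at most $C\varepsilon^2$. The exponential martingale inequality and the Cauchy–Schwarz inequality give
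$$\mathbb E\big[M_n^2\,1_{\{|M_n|>\eta\}}\,\big|\,\mathcal G_n\big]\le Ce^{-c\eta^2/\varepsilon^2}. \tag{5.5}$$

Both $\{n\le\nu\}$ and $\hat\tau_n$ are $\mathcal G_n$-measurable. In (5.4) we may therefore replace $\chi(\tau_n)Z_n$ by
$$B_n=\chi(\tau_n)Z_n-\chi(\hat\tau_n)e^{-\kappa(\hat\tau_n-\tau_{n-1})}M_n .$$
Outside the event $E_n=\{A_n>2a^*\}$ we have $Z_n=e^{-\kappa A_n}M_n$. Hence
$$|B_n|\le C\delta_n|M_n|+C(|M_n|+|Z_n|)1_{E_n}.$$

*Step 3: absorbing the error.* We use $|Z_n|\le\eta+Z_n^2/\eta$. Applying (5.1) from time $\tau_{n-1}+2a^*$ onwards gives
$$\mathbb E[Z_n^21_{E_n}]\le\mathbb E\big[(M_n^2+C\varepsilon^2A_n)1_{E_n}\big].$$
Both $|M_n|$ and $M_n^2/\eta$ are at most $\eta+\eta^{-1}M_n^21_{\{|M_n|>\eta\}}$. Also $(1+A_n)1_{E_n}\le Cd(A_n)$. With Lemma 5.2 and (5.5), we obtain
$$\mathbb E\sum_{n\ge2}|B_n|\le C\Big(\eta+\frac{\varepsilon^2}\eta\Big)\Lambda+\frac C\eta e^{-c\eta^2/\varepsilon^2}(T+\Lambda).$$
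Choose first $\eta$ and then $\varepsilon$ small. The multiples of $\Lambda$ are then absorbed in (5.4). ∎

*Proof of Theorem 5.1.* Under $Q^*$ we have $z(ka^*)\le y_0$ for $k\ge1$. Hence $z(ka^*+u)\le f(u)$ for $0\le u<a^*$. Since $r$ decreases on $[0,\theta]$, (3.2) gives $\underline J(Q^*)\ge(G(a^*)-K)/a^*=v^*$.

Part (a) is immediate from Proposition 5.3. If $\underline J(Q)\ge v^*$, the same proposition gives $\limsup_T\Lambda/T\le Ce^{-c/\varepsilon^2}$, and Lemma 5.2 yields (c). The convention $\hat\tau_n=T$ matters only for cuts in $[T-1,T]$, whose expected number is at most $C(1+\Lambda)$.

For (b), note that $Y$ grows at a rate of at least $c$ during every rotation with $A_n\in I$. Thus, pathwise,
$$cT\le\sum_nd(A_n)+\int_0^T\!\!\int_0^{1\wedge(T-t)}|Y_{t+u}-Y_t|\,du\,dt .$$
Since $\mathbb E|Y_t-z(t)|\le(\operatorname{Var}Y_t)^{1/2}+\mathbb E|Z_t|$, it follows that
$$cT\le\Lambda+2\sqrt{T\Lambda}+C\varepsilon T+C+\int_0^T\!\!\int_0^1|z(t+u)-z(t)|\,du\,dt. \tag{5.6}$$
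If $\operatorname{Fl}(Q)$ and $\varepsilon$ are small, then $\liminf_T\Lambda/T\ge c$, and Proposition 5.3 gives (b). ∎

**Remark 5.4.** The gain does not rely on our convention for simultaneous sales. Shift each owner's calendar by an independent uniform time in $[0,h]$. Then $z$ is continuous, and the first paragraph of the proof gives a reward of at least $v^*-Ch$.

## 6. Comparison of Solutions

Under the assumptions of Theorem 5.1 and for small noise, the two problems have different long-run behaviour. Every equilibrium and every threshold strategy has $\operatorname{Fl}(Q)=0$ and earns at most $v^*-c$. Every strategy that does as well as the calendar rule has $\operatorname{Fl}(Q)>c$. So the stationary formulation finds the competitive limits but underestimates the value of cooperation.

We now compare the stationary equilibria with each other. Define
$$\Psi(y)=-\kappa\Phi(\zeta(y))-\frac K{\xi(y)} .$$
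Differentiation gives $\Psi'=\kappa\zeta'\,(P-\varphi\circ\zeta)$. Thus $\mathcal E$ is the set of critical points of $\Psi$. Since $\Psi'$ is positive near $y_0$ and negative near infinity, $\Psi$ attains its maximum.

**Theorem 6.1.** *Let Assumption 2.1 hold with $\rho_{0-}=\pi_y$ for some $y>y_0$. Let $Q$ be an equilibrium with $\rho^Q_t\to\pi_{y'}$. Then either $\Psi(y')>\Psi(y)$, or $z$ is constant and $y'=y$.*

*In particular, suppose that $\mathcal E$ is finite and that $\Psi$ has a unique maximizer $y^*$. Then for $y$ near $y^*$, every equilibrium started from $\pi_y$ converges to $\pi_{y^*}$.*

*Proof.* Take the delay $U$ from Proposition 4.2, with $h=1$. Its mean is $\bar u=1/\kappa-1/(e^\kappa-1)>0$. Let $R$ use $R(y)$ until time $U$ and then start $Q$. No displacement is needed, since $\pi_y$ is invariant.

Extend the data of $Q$ to $t<0$ by $z=\zeta(y)$, $dH=\mu(\zeta(y))\,dt$ and $N(t)=t/\xi(y)$. Then (4.1) holds for all $t\ge0$, and
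$$\begin{aligned}J_T(R,Q)-J_T(Q,Q)={}&\frac\kappa{e^\kappa-1}\int_0^T\varphi(z(t))\big(z(t-1)-z(t)\big)dt+\Phi(z(T))-\Phi(\zeta(y))\\&+K\,\mathbb E[N(T)-N(T-U)]-K\bar u/\xi(y).\end{aligned}$$
By (3.1), $H(T)/T\to(y'-y_0)/\xi(y')$. So (3.4) with the price $P(y')$ gives $\liminf N(T)/T\ge1/\xi(y')$.

Apply (4.2) and take Cesàro averages in $T$. The equilibrium property yields
$$0\ge\bar u\,\big(\Psi(y)-\Psi(y')\big)+c\int_0^\infty\big(z(t)-z(t-1)\big)^2dt .$$
If $\Psi(y')\le\Psi(y)$, the integral vanishes, so $z\equiv\zeta(y)$ and $y'=y$. The last assertion follows from Theorem 4.1(b). ∎

## 7. An alternative growth law

In this section we allow nonlinear growth. Constants again do not depend on $\sigma$.

**Assumption 7.1.** Parts 2–4 of Assumption 2.1 hold. The drift is $C^1$, with $\mu'$ bounded, $\mu'\le-\kappa<0$, and $\mu(\theta)=0$ for some $\theta>y_0$. Moreover $K<\varphi(\theta)(\theta-y_0)$.

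We define $f$, $v^*$, $Q^*$, $Y$, $Z$ and $\Lambda$ as in Section 5. The relations (5.1)–(5.3) remain valid.

**Theorem 7.2.** *Let Assumption 7.1 hold.*

*(a) For every $\delta>0$ there is $\gamma>0$ such that $\operatorname{Fl}(Q)\le\delta$ whenever $\varepsilon\le\gamma$ and $\limsup_T\operatorname{Reg}_T(Q)/T\le\gamma$. Strategies with bounded regret exist, and every equilibrium has bounded regret.*

*(b) If $\varphi$ is convex and $\varepsilon\le c$, then $\underline J(Q^*)\ge v^*-C\varepsilon$, and $\overline J(Q)\le v^*+C\varepsilon$ for all $Q$. If in addition $\operatorname{Fl}(Q)\le c$, then $\overline J(Q)\le v^*-c$.*

The identity (4.1) is no longer available. Instead we construct a deviation that sells the growth of a given stand at the moment it occurs.

Let $F=f-y_0$, so that $F'>0>F''$. Fix $a_1\ge2a_0>0$ with $F(a_1)/a_1\le F'(a_0)$, and put $a_2=F(\infty)/F'(a_1)$. Consider a noise-free stand of age zero at time $0$, with rotation lengths $A_n\in[a_0,a_1]$. Let $g(t)$ be its growth rate and $n(T)$ its number of cuts up to $T$.

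We define a counting function $\tilde N$ and a cutting age $A(t)$ by $\tilde N(t)=t/a_1$ for $t\le0$ and
$$\tilde N(t)-\tilde N(t-A(t))=1,\qquad F(A(t))\,\tilde N'(t)=g(t)\quad(t>0). \tag{7.1}$$
For $U$ uniform on $[0,1]$, the random schedule $\tilde N^{-1}(k+U)$, $k\in\mathbb Z$, cuts at rate $\tilde N'$ and at age $A$. Its expected harvest rate is therefore $g$.

**Lemma 7.3.** *The system (7.1) has a global solution. It satisfies $a_0<A\le a_2$, $c\le\tilde N'\le C$ and $|A'|\le C$. Moreover*
$$\tilde N(T)\le n(T)+C-c\,\mathcal D,\qquad\text{where}\quad\mathcal D=\int_0^T\!\!\int_0^{a_0}\big((A(t-u)-A(t))^+\big)^2du\,dt .$$
*The constants do not depend on the sequence $(A_n)$.*

*Proof.* As long as $A>a_0$, the method of steps solves (7.1), because $A(t)=t-\tilde N^{-1}(\tilde N(t)-1)$ and $1/a_2\le\tilde N'\le C$. These bounds also give $A\le a_2$ and $|A'|\le C$.

Set $g=F(a_1)/a_1$ for $t\le0$. By concavity, $g$ integrates to at most $F(a_0)$ over any window of length $a_0$. At a first time with $A(t)=a_0$, (7.1) would give $\int_{t-a_0}^tg>F(a_0)$. So the solution is global.

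For $\alpha\in[a_0,a_2]$, define
$$e_\alpha(t)=F(\alpha)-\int_{t-\alpha}^tg,\qquad k_\alpha(a)=\big(aF(\alpha)-\alpha F(a)\big)^+ .$$
We estimate $\int_0^Te_\alpha^+$ from above using the given stand, and from below using the new schedule.

*Upper bound.* Suppose that $t-\alpha$ lies in the $n$-th rotation, at distance $u$ from its end. If $u<\alpha$, subadditivity of $F$ gives
$$e_\alpha(t)\le\big[F(\alpha)-F(\alpha-u)\big]-\big[F(A_n)-F(A_n-u)\big].$$
If $u\ge\alpha$, then $e_\alpha(t)=F(\alpha)-F(A_n-u+\alpha)+F(A_n-u)$. For $A_n\le\alpha$ the bound is nonpositive. For $A_n>\alpha$ both expressions are nonnegative and equal the value of $e_\alpha$ for an $A_n$-periodic stand. They then integrate over $u\in(0,A_n)$ to $k_\alpha(A_n)$. Hence
$$\int_0^Te_\alpha^+\,dt\le\sum_{n\le n(T)}k_\alpha(A_n)+C. \tag{7.2}$$

*Lower bound.* The probability that the new schedule has age above $\alpha$ at time $t$ is $j_\alpha(t)=(1-\tilde N(t)+\tilde N(t-\alpha))^+$. It is positive exactly when $A(t)>\alpha$. Put
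$$b_\alpha(t)=\int_{t-\alpha}^t\big(F(A)-F(\alpha)\big)^+d\tilde N .$$
Where $A(t)>\alpha$, (7.1) gives $e_\alpha\ge F(\alpha)j_\alpha-b_\alpha$. Thus everywhere
$$e_\alpha^+\ge F(\alpha)j_\alpha-b_\alpha+1_{\{A\le\alpha\}}b_\alpha .$$
Up to bounded errors, $\int_0^Tj_\alpha\,dt=\int_0^T(A-\alpha)^+d\tilde N$ and $\int_0^Tb_\alpha\,dt=\alpha\int_0^T(F(A)-F(\alpha))^+d\tilde N$. Therefore
$$\int_0^Te_\alpha^+\,dt\ge\int_0^Tk_\alpha(A)\,d\tilde N+\int_0^T1_{\{A\le\alpha\}}b_\alpha\,dt-C. \tag{7.3}$$

*Counting the cuts.* As a function of $F(a)/a$, the quantity $1/a$ has derivative $1/(F(a)-aF'(a))$. Taylor's formula gives real numbers $l_0,l_1$ such that, on $[a_0,a_2]$,
$$1=l_0a+l_1F(a)+\int_{a_0}^{a_2}k_\alpha(a)\,\omega(\alpha)\,d\alpha,\qquad\omega(\alpha)=\frac{-F''(\alpha)}{(F(\alpha)-\alpha F'(\alpha))^2}\ge c .$$
Sum this identity over the rotations of each schedule. Up to bounded errors, both schedules have total length $T$ and expected total harvest $\int_0^Tg$. So (7.2) and (7.3) give
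$$n(T)-\tilde N(T)\ge c\int_0^T\!\!\int_{A(t)}^{a_2}b_\alpha(t)\,d\alpha\,dt-C\ge c\,\mathcal D-C.\qquad∎$$

*Proof of Theorem 7.2(a).* Existence is proved in Appendix A, and the regret bound for equilibria follows from Lemma 3.1 as before. Write $p=p^Q$ and $\mathcal R=1+\varepsilon T+\operatorname{Reg}_T(Q)$, and let $T\ge1$.

*Step 1: removing the noise.* Let $v_T$ be the best noise-free reward against $p$ among schedules whose cuts are at least $a_0/2$ apart. Apply such a schedule to the real stand, skipping cuts below $y_0$. The bound (5.2) still holds, since $|Z|$ does not increase at the scheduled times. So the real reward differs by at most $C(1+\varepsilon T)$. With (3.2), this gives
$$v_T\le\mathbb E\Big[\int_0^Tp(t)\mu(Y_t)\,dt-K\nu\Big]+C\mathcal R. \tag{7.4}$$

Choose $p_1<\varphi(\theta)$ with $p_1F(\infty)>K$. For small $\varepsilon$, (5.2) shows that $p\ge p_1$ after a bounded time. Choose $a_0$ so small and $a_1$ so large that also
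$$p_+F(a_0)<K<p_1\big(2F(a_1/2)-F(\infty)\big).$$
In each realization of the schedule in (7.4), successively delete the cuts that end a rotation shorter than $a_0$. Then successively halve the rotations longer than $a_1$. Each operation increases the bracket, computed with $p\vee p_1$. Continue the schedule beyond $T$ with rotations of length $a_1$. At a bounded cost in (7.4), we may thus assume that Lemma 7.3 applies to each realization.

*Step 2: a further deviation.* The random schedule from (7.1) earns $\int_0^Tpg-K\tilde N(T)$, up to a bounded error. Fix $h\le\min\{1,a_0/2\}$, and let $t^+$ be the cut following a cut at $t$. Postponing the cut at $t$ by $h$ gains
$$\Gamma(t)=p(t+h)F(A(t)+h)-p(t)F(A(t))-p(t^+)\big[F(A(t^+))-F(A(t^+)-h)\big].$$
The gains from even-numbered cuts add up, and so do those from odd-numbered cuts. Postpone the profitable cuts of the better parity. Then (7.4) and Lemma 7.3 give
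$$\mathbb E\,\mathcal D+\mathbb E\int_0^T\Gamma^+dt\le C\mathcal R. \tag{7.5}$$

Let $\Omega(t)$ be the oscillation of $A$ on $[t-a_2,t+a_2]$. Since $A$ is Lipschitz,
$$\Omega(t)^3\le C\int_{t-2a_2}^{t+2a_2}\!\int_0^{a_0}|A(t'-u)-A(t')|\,du\,dt' .$$
Since $A$ is bounded, the positive and negative parts of $A(t-u)-A(t)$ have the same integral in $t$, up to a constant. By Hölder's inequality and (7.5),
$$\mathbb E\int_0^T\Omega\,dt\le CT(\mathcal R/T)^{1/6}.$$

*Step 3: the price varies slowly.* The price falls at a bounded rate, by (3.1). With $D(t)=(p(t+h)-p(t))^+$, this gives
$$p(t^+)-p(t+h)\le\sum_{1\le j\le A(t^+)/h}D(t+jh)+Ch .$$
Expanding $\Gamma$ in $h$, we obtain
$$D(t)F(A(t))\le\Gamma^+(t)+hF'(A(t))\sum_{1\le j\le A(t^+)/h}D(t+jh)+C\Omega(t)+Ch^2 .$$
Integrate over $t$ and shift the variable in each summand. The sum then contributes at most $\int_0^TD\,(AF'(A)+C\Omega)\,dt+C$. Since $F(a)-aF'(a)\ge c$ on $[a_0,a_2]$, taking expectations gives, for $\mathcal R\le T$,
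$$\frac1T\int_0^TD\,dt\le Ch^2+C(\mathcal R/T)^{1/6}.$$

For $u\le1$, the increment $p(t+u)-p(t)$ is at most $Ch$ plus a sum of $\lceil1/h\rceil$ translates of $D$. Its positive and negative parts again have the same integral, up to a constant. Since $\varphi'<0$, it follows that $\operatorname{Fl}(Q)\le Ch+C\gamma^{1/6}/h$. Choose first $h$ and then $\gamma$. ∎

*Proof of Theorem 7.2(b).* Both $\varphi$ and $\mu$ have derivative at most $-c$ on $[y_0,\theta]$, so $\operatorname{Cov}(\varphi(Y_t),\mu(Y_t))\ge c\operatorname{Var}Y_t$. Since $\mu(Y_t)\ge0$, Jensen's inequality gives
$$\varphi(\mathbb EY_t)\,\mathbb E\mu(Y_t)\le\mathbb E[\varphi(Y_t)\mu(Y_t)]-c\operatorname{Var}Y_t .$$
Now (3.2), (5.2) and (5.3) yield $J_T(Q,Q)\le(v^*+C\varepsilon)T+C-c\Lambda$. Together with (5.6), this proves both upper bounds. The lower bound follows from (3.2) and (5.2) for the deterministic calendar schedule, as in Step 1. ∎

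## 8. Example

Synchronization can also pay when the noise is large. Take
$$dX_t=(20-X_t)\,dt+X_t\,dW_t,\qquad y_0=K=1,\qquad\varphi(z)=\frac1{1+z}.$$
By Theorem 4.1, all competitive equilibria approach the set of stationary ones. Choosing $a$ with $f(a)=9$ shows that the calendar rule earns at least
$$v^*\ge\frac{\log5-1}{\log(19/11)}>1.11 .$$

In contrast, every strategy with a convergent mean stock earns less than $1$. Suppose that $z(t)\to z$. If $z=20$, the average reward is at most $0$, so let $z<20$. By (3.1), $H(T)/T\to20-z$.

The generator maps $(x-1)^2$ to the concave function $B(x)=-x^2+42x-40$. By Itô's formula and Jensen's inequality,
$$\mathbb E\sum_{\tau_n\le T}V_n^2\le B(z)T+o(T).$$
Also $H(T)^2\le N(T)\,\mathbb E\sum_{\tau_n\le T}V_n^2$. Hence either $N(T)/T\to\infty$, or $B(z)>0$ and
$$\overline J(Q)\le\frac{20-z}{1+z}-\frac{(20-z)^2}{B(z)} .$$
The right-hand side is below $1$ exactly when $-z^3+64z^2-518z+1160>0$. On $[0,6]$ this cubic is at least $58z^2-518z+1160$, which has no real root. On $[6,20]$ the cubic is increasing. This proves the claim.

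## Appendix A. Compactness and Existence

*Proof of Lemma 3.2.* Since the coefficients are Lipschitz, the uncontrolled equation has a solution flow $\phi_{u,t}(x)$ that is continuous in all variables [14]. The laws of $(X^k_{0-},W^k,\phi^k,(\tau^k_n)_n)$ are tight, with the cutting times taken in $[0,\infty]^{\mathbb N}$. By Skorokhod's representation theorem, we may assume almost sure convergence along a subsequence.

Fatou's lemma gives the bound on $N$, so the limit has finitely many cuts in bounded intervals. The increments of $W$ after $t$ remain independent of $(X_{0-},W_{\cdot\wedge t},(\tau_n\wedge t)_n)$. Hence $W$ is a Brownian motion in the right-continuous filtration generated by these variables, and the $\tau_n$ are stopping times.

Each $V_n$ is obtained by evaluating the flow between consecutive cuts. So $V_n^k\to V_n\ge0$ on $\{\tau_n<\infty\}$, and $X^k_T\to X_T$ unless $T$ is a cutting time. The moment bound gives convergence in $\mathcal W$, and (3.1) gives convergence of $H^k(T)$. ∎

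*Proof of Theorem 4.1(c).* Steps 1 and 2 use only Section 3.1. They therefore also prove the existence statement in Theorem 7.2(a).

*Step 1: a regularized game.* Fix $k\in\mathbb N$. The functions $z:[0,k]\to[0,\bar z]$ for which $z(t)-\mu(0)t$ is nonincreasing form a compact convex subset of $L^1$. Extend them to negative times by the mean of $\rho_{0-}$, and put
$$p_z(t)=\varphi\Big(k\int_{t-1/k}^tz(u)\,du\Big).$$
The map $z\mapsto p_z$ is continuous into $C[0,k]$.

Assign to $z$ the mean paths of all maximizers of $J_k(\cdot,p_z)$ that make no cut after $k$. Strategies with nonnegative reward have $N(k)\le C(1+k)$. By Lemma 3.2, the correspondence therefore has nonempty values and a closed graph. Its values are convex, by randomization. The Kakutani–Fan–Glicksberg theorem gives a fixed point $z^k$, with strategy $Q^k$ and price $p^k$.

By Lemma 3.1, for all $R$ and $T\le k$,
$$J_T(R,p^k)\le J_T(Q^k,p^k)+p_+\mathcal W(\rho^R_T,\rho^k_T). \tag{A.1}$$
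Taking for $R$ the strategy without cuts gives $N^k(T)\le C(1+T)$. Let $Q$ be a limit given by Lemma 3.2, with mean $z$. By the monotonicity above, $z^k\to z$ and $p^k\to\varphi(z)$ at the positive continuity points of $z$.

*Step 2: the limit has no jumps.* Let $0\le a<b\le a+1$. Modify $Q^k$ by omitting all cuts in $[a,b]$. On the event $E$ that at least one cut was omitted, cut at time $b$ if the volume is at least $y_0$. Then return to $Q^k$ by Lemma 3.1.

Write $X$ for the original process and $X'$ for the modified one. Then $X'_{b-}\ge X_b$, with equality outside $E$, and
$$\mathbb E(X'_{b-}-X_b)\ge H^k([a,b])-C(b-a).$$
On $E$, the volume sold at $b$ is at least $X'_{b-}-X_b-|X_b-y_0|$, and the subsequent displacement is at most $|X_b-y_0|$. On this event $X$ was reset to $y_0$ within $[a,b]$. The Burkholder–Davis–Gundy inequality therefore gives $\mathbb E[|X_b-y_0|1_E]\le C\sqrt{b-a}$. By optimality of $Q^k$,
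$$p^k(b)\,H^k([a,b])\le\int_{[a,b]}p^k\,dH^k+C\sqrt{b-a}.$$

Moreover $p^k(t)\le\varphi(z^k(t-))+C/k\le p^{Q^k}(t)+C/k$. Use (3.1) and let $k\to\infty$. For continuity points $a,b$ of $z$, and also for $a=0$, we get
$$\varphi(z(b))\big(z(a-)-z(b)\big)\le\Phi(z(a-))-\Phi(z(b))+C\sqrt{b-a}.$$
If $z$ jumped from $z_-$ down to $z_+$, shrinking $[a,b]$ to the jump would give $\varphi(z_+)(z_--z_+)\le\int_{z_+}^{z_-}\varphi$. This contradicts $\varphi'<0$.

Hence $z$ is continuous with $z(0)=z(0-)$, and $p^k\to p^Q$ locally uniformly. Passing to the limit in (A.1), and using right-continuity in $T$, gives
$$J_T(R,Q)\le J_T(Q,Q)+p_+\mathcal W(\rho^R_T,\rho^Q_T)\quad\text{for all }R\text{ and }T. \tag{A.2}$$
In particular, $\operatorname{Reg}_T(Q)\le2p_+\bar z$.

*Step 3: the catching-up property.* Suppose that $J_{T_j}(R,Q)\ge J_{T_j}(Q,Q)+\gamma$ for some $\gamma>0$ and $T_j\to\infty$. Then $\operatorname{Reg}_{T_j}(R,p^Q)$ is bounded. Applying (4.4) to both $R$ and $Q$ shows that $\mathcal W(\rho^R_t,\rho^Q_t)\to0$. This contradicts (A.2). ∎

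## References

[1] S. Asmussen, *Applied Probability and Queues*, 2nd ed., Springer, 2003.

[2] J. R. Baxter and R. V. Chacon, Compactness of stopping times, Z. Wahrscheinlichkeitstheorie verw. Gebiete 40 (1977), 169–181.

[3] A. N. Borodin and P. Salminen, *Handbook of Brownian Motion: Facts and Formulae*, 2nd ed., Birkhäuser, 2002.

[4] F. Cannerozzi and G. Ferrari, Cooperation, correlation and competition in ergodic N-player games and mean-field games of singular controls: a case study, arXiv:2404.15079.

[5] H. Cao, J. Dianetti and G. Ferrari, Stationary discounted and ergodic mean field games of singular control, arXiv:2105.07213.

[6] P. Cardaliaguet, J.-M. Lasry, P.-L. Lions and A. Porretta, Long time average of mean field games, Netw. Heterog. Media 7 (2012), 279–301.

[7] S. Christensen, B. A. Neumann and T. Sohr, Competition versus cooperation: a class of solvable mean field impulse control problems, SIAM J. Control Optim. 59 (2021); arXiv:2010.06452.

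[8] M. Cirant, On the existence of oscillating solutions in non-monotone mean-field games, J. Differential Equations 266 (2019), 8067–8093.

[9] M. Cirant and A. Porretta, Long time behavior and turnpike solutions in mildly non-monotone mean field games, ESAIM Control Optim. Calc. Var. 27 (2021).

[10] K. L. Helmes, R. H. Stockbridge and C. Zhu, Long-term average impulse control with mean field interactions, arXiv:2505.11345.

[11] J. Hofbauer and G. Sorger, Perfect foresight and equilibrium selection in symmetric potential games, J. Econom. Theory 85 (1999), 1–23.

[12] F. Höfer, Convergence of potential mean-field games via Lyapunov methods, arXiv:2604.17639.

[13] Q. Jacquet, W. van Ackooij, C. Alasseur and S. Gaubert, Ergodic control of a heterogeneous population and application to electricity pricing, arXiv:2204.01410.

[14] H. Kunita, *Stochastic Flows and Stochastic Differential Equations*, Cambridge University Press, 1990.

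[15] G. Lamonaca, I. Mazari-Fouquer and G. Nadin, Uniqueness and attractiveness of stationary solutions in a harvesting mean field game, arXiv:2610.35202.

[16] M. Masoero, On the long time convergence of potential MFG, NoDEA Nonlinear Differential Equations Appl. 26 (2019).

[17] T. Mitra and H. Y. Wan, Jr., On the Faustmann solution to the forest management problem, J. Econom. Theory 40 (1986), 229–249.

[18] E. Sheshinski and Y. Weiss, Staggered and synchronized price policies under inflation: the multiproduct monopoly case, Rev. Econom. Stud. 59 (1992), 331–359.
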